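# An approximation scheme for total stretch on identical parallel machines with bounded size ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the non-preemptive scheduling of $n$ jobs with release dates on $m$ identical machines, with total stretch as the objective. When the largest processing time is at most $\Delta$ times the smallest, the known guarantees are linear in $\Delta$. We show that for every fixed $\Delta$ the offline problem has a polynomial-time approximation scheme. The number of machines is part of the input, and no extra speed or machines are used. The same holds for total flow time, and for weighted flow time when the weight ratio is also bounded. Unless P = NP, there is no fully polynomial scheme, even for $\Delta=2$. The main step shows that, at small cost, the machines can be grouped into a constant number of bundles that work almost in lock step over an arbitrarily long horizon.

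## 1 Introduction

A set of $n$ jobs has to be executed without preemption on $m$ identical machines. Job $j$ has a release date $r_j$ and a processing time $p_j$. If it starts at $S_j\ge r_j$, its flow time is $F_j=S_j+p_j-r_j$ and its *stretch* is $s_j=F_j/p_j$ [1]. The problems of minimizing the total stretch are written $1|r_j|\sum s_j$ and $P|r_j|\sum s_j$, and already the first is NP-hard [2]. Srivastav and Trystram [3] studied both under the assumption $\max p_j/\min p_j\le\Delta$. We determine how well they can be approximated offline when $\Delta$ is fixed.

### 1.1 Related works

For the online rule Shortest Processing Time (SPT), the ratios given in [3] are $\Delta-\frac1\Delta+1$ on one machine and $\Delta-\frac1\Delta+\frac32-\frac1{2m}$ on $m$ machines. Ratios linear in $\Delta$ were obtained earlier by Bunde [4] for total flow time and by Tao and Liu [5] for weighted flow time.

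Without a bound on $\Delta$, total flow time is hard to approximate within $n^{1/2-\varepsilon}$ on one machine [6] and within $n^{1/3-\varepsilon}$ on parallel machines [7]. Geng et al. [8] achieve the ratio $O(\sqrt{n/m})$. With faster machines, constant ratios were obtained by Bansal et al. [9] on one machine and, in quasi-polynomial time, by Im et al. [10] on parallel machines. With preemption on one machine, there is a polynomial-time approximation scheme (PTAS) for total stretch [11, 12] and for weighted flow time with bounded $\Delta$ [12].

The closest result is due to Wiese [13]. For integer data with processing times and weights at most $K$, he gives a $(1+\varepsilon)$-approximation for non-preemptive weighted flow time in time $f(K,\varepsilon,m)\,n^{O(1)}$. As in his work, we use the fact that a long queue pays for imprecise decisions. In his setting there are boundedly many distinct sizes, and $m$ is a parameter. We need neither restriction.

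### 1.2 Contributions

We give a deterministic offline PTAS for $P|r_j|\sum w_jF_j$ whenever the size ratio and the weight ratio are bounded by constants (Theorem 3). This includes total stretch and total flow time with fixed $\Delta$. The exponent of the running time is very large, but it does not depend on $m$.

The difficulty is that sizes cannot be rounded to a constant number of values. In a saturated system, capacity lost to rounding is never recovered, and it delays all later jobs. Each machine therefore seems to need its own exact clock. Our structure theorem (Theorem 2) shows that a constant number of clocks suffice. It rests on a dichotomy. Over any interval, either the sizes are close to the multiples of a slowly varying unit, and rounding is harmless, or they vary enough to steer machines to any prescribed finishing times, which erases earlier errors.

Section 2 fixes the notation. Section 3 treats a single machine, and any fixed number of machines. Section 4 treats arbitrary $m$, and Section 5 proves the structure theorem. Section 6 concludes.

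## 2 Preliminaries

Let $\Delta$ and $W$ be fixed integers, with $p_j\in[1,\Delta]$ and weights $w_j\in[1,W]$. Up to scaling, total stretch is the case $w_j=\Delta/p_j$. Let $1/\varepsilon\ge20$ be an integer. Outside Section 5, $O(\cdot)$ hides constants that depend only on $\Delta$ and $W$.

The *cost* of a schedule is $\sum w_j(S_j-r_j)$, and OPT is the least cost. The objective exceeds the cost by $\sum w_jp_j\ge n$. It is thus enough to reach cost $(1+O(\varepsilon))\mathrm{OPT}+O(\varepsilon n)$.

We round the weights up to multiples of $\varepsilon$. We round sizes and release dates up to the *grid* of multiples of $\varepsilon/n$, which delays each job by at most $2\varepsilon$. Some optimal schedule lies on the grid.

**Lemma 1.** *It suffices to treat instances in which $m\le n$, all release dates are at least 1, and some optimal schedule ends by a known time $T_0=O(n/m)$.*

The proof is in Appendix A. We take $T_0$ to be an integer and put $T=T_0+\Delta+2$.

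The *range* of a list of numbers is its maximum minus its minimum. To *deal* $q$ numbers to $q$ accounts means to add the largest number to the smallest account, the second largest to the second smallest, and so on. The difference between two accounts then changes by an amount of the opposite sign. This gives a folklore fact.

**Observation 1.** *After dealing, the range of the accounts is at most the larger of their previous range and the range of the numbers.*

We use the integrality of network flows, bipartite matchings and interval covers [14], and the following theorem of Bárány and Grinberg [15]. If $C_1,\dots,C_n$ are finite subsets of the unit ball of a norm on $\mathbb R^d$, each with $0$ in its convex hull, then there are $c_i\in C_i$ all of whose partial sums have norm at most $2d$.

## 3 Analysis of $1|r_j|\sum s_j$

### 3.1 Intermediate schedule

Set
$$A=W\Delta/\varepsilon,\qquad M=8A/\varepsilon^2,\qquad \eta=1/(8M^5),\qquad D=A/\eta .$$
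We divide the jobs into $D$ *classes*, some of them empty. Class $c$ has one weight $w_c$ and sizes in $(\hat p_c-\eta,\hat p_c]$. The machines are partitioned into *bundles*, and $h_B$ is the number of machines in bundle $B$. In this section all bundles are singletons, but we give the definition in general.

**Definition 1.** A *plan* assigns each job to a bundle or rejects it. It also gives each bundle disjoint grid intervals in $[0,T]$, each of length at least $1/2$ and labelled with a class. For a time $t$, define:

- $N_{B,c}(t)$, the number of class-$c$ jobs of $B$ released by $t$, minus $h_B$ times the number of class-$c$ intervals of $B$ begun by $t$;
- $V_B(t)$, the total size of the jobs of $B$ released by $t$, minus $h_B$ times the total length of the intervals of $B$ begun by $t$.

With $N_B=\sum_cN_{B,c}$, we require $N_{B,c}(t)\ge0$, $N_{B,c}(T)=0$ and
$$\Big|V_B(t)-\sum_c\hat p_cN_{B,c}(t)\Big|\le\eta\,(N_B(t)+h_B).\tag{1}$$
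The cost of the plan is $\int_0^T\sum_{B,c}w_cN_{B,c}(t)\,dt$, plus a penalty $W(T+1+\Delta n/m)=O(n/m)$ for each rejected job.

The penalty pays for running the rejected jobs greedily after time $T+1$.

**Proposition 1.** *For a constant number of bundles, a cheapest plan can be found in polynomial time.*

*Proof.* Sweep the grid by dynamic programming. At each point, assign the newly released jobs one at a time, and then decide which intervals begin. A state consists of the time, the next job, all values $N_{B,c}$ and $V_B$, and the ends of the current intervals. These are constantly many quantities with polynomially many values each. They determine the constraints and the cost increments. ∎

### 3.2 Plans versus schedules

Index the intervals of a bundle $B$ in time order, with starts $t_i$ and lengths $\ell_i$. Fill each interval with the next $h_B$ jobs of its class, in order of release. We call these jobs *batch* $i$. They are all released by $t_i$, and the integral in the cost of the plan is the weighted waiting time until the planned starts.

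Let $\bar p_i$ be the mean size in batch $i$, and let $n_i=N_B(t_i)/h_B$. The jobs still waiting at $t_i$ have total size within $\eta N_B(t_i)$ of $\sum_c\hat p_cN_{B,c}(t_i)$. Hence (1) gives
$$\Big|\sum_{j\le i}(\bar p_j-\ell_j)\Big|\le\eta(2n_i+1).\tag{2}$$
Such errors can be repaired by running a few waiting jobs early.

**Lemma 2.** *Let jobs $1,\dots,N$ on one machine satisfy $r_i\le t_i$, $\ell_i\ge1/2$ and $t_i+\ell_i\le t_{i+1}$. Put $Q_i=|\{j>i:r_j\le t_i\}|$ and $E_i=\sum_{j\le i}(p_j-\ell_j)$, and suppose that $|E_i|\le\varepsilon^2(1+Q_i)$ for all $i$. Then we can compute a schedule that ends by $t_N+\ell_N+1$ and costs at most $(1+O(\varepsilon))\sum w_i(t_i-r_i)+O(\varepsilon N)$.*

*Proof.* Let $U_0=\emptyset$ and $E_0=Q_0=0$. To obtain $U_i$, take $U_{i-1}\setminus\{i\}$. While it has fewer than $\lfloor\varepsilon Q_i\rfloor$ elements, add the missing job of smallest index among those counted by $Q_i$. Block $i$ consists of the added jobs, together with job $i$ if $i\notin U_{i-1}$. Start this block at
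$$a_i=t_i+E_{i-1}+p(U_{i-1})+2\varepsilon ,$$
where $p(\cdot)$ denotes total size. It ends at $t_i+\ell_i+E_i+p(U_i)+2\varepsilon\le a_{i+1}$. Since $\lfloor\varepsilon Q\rfloor+2\varepsilon\ge\varepsilon^2(1+Q)$ for all $Q\ge0$, we have $a_i\ge t_i$. So the schedule is feasible, and it ends as claimed.

Next, $|U_i|\le2\varepsilon Q_i$. Indeed, let $j\in U_i$ be the element added last, at step $i'$. Then $|U_i|\le|U_{i'}|\le\varepsilon Q_{i'}$. The jobs counted by $Q_{i'}$ outside $U_{i'}$ have indices above $j>i$, so $Q_i\ge Q_{i'}/2$.

Thus job $i$ starts by $t_i+O(\varepsilon)(1+Q_{i-1})$, if it is put first in block $i$ whenever it belongs to it. Finally, $\sum Q_i\le2\sum(t_j-r_j)$, because the $t_i$ are at least $1/2$ apart. ∎

**Theorem 1.** *For fixed $\Delta$, $W$ and $m$, non-preemptive weighted flow time has a PTAS.*

*Proof.* With singleton bundles, an optimal schedule is a plan of cost OPT. Compute a cheapest plan. Here $n_i=Q_i$, so (2) allows us to apply Lemma 2 on each machine. ∎

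## 4 Analysis for $P|r_j|\sum s_j$

### 4.1 Tracks and chains

**Definition 2.** A *track* is a partition of $[0,\infty)$ into *slots* with lengths in $[1,P]$, each of which has a class. A *system of mass $k$* is a finite set of tracks with positive masses that sum to $k$. A slot has the mass of its track, and this mass may be divided. A *round* is a unit mass of slots of one class, and its length is their mean length. A *chain* is a sequence of rounds placed on disjoint time intervals of the corresponding lengths. A placed round is *valid* if it starts no earlier and ends no earlier than each of its slots. Different rounds always use disjoint mass.

Suppose that a round has slots of masses $\mu_j$ and lengths $\lambda_j$. Let $f_j(t)$ and $f(t)$ be the fractions of slot $j$ and of the round that lie before $t$. The *lag* of the round is
$$\operatorname{lag}(t)=\sum_j\mu_j\lambda_j\,(f_j(t)-f(t)).\tag{3}$$
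It is the work done on these slots by the tracks, minus the work done by the chain. For unused mass we take $f=0$. For a valid round, every term of (3) is nonnegative.

**Observation 2.** *For $k$ chains and a system of mass $k$, the total lag at time $t$, including unused mass, equals the total idle time of the chains before $t$.*

**Theorem 2.** *For every $P$, every number of classes and every $\varepsilon>0$, there is an integer $k$ with the following property. For every system of mass $k$ and every $T$, there are $k$ chains of valid rounds whose total idle time before $T$ is at most $\varepsilon k$.*

Neither $k$ nor the bound depends on $T$. The proof is in Section 5.

### 4.2 Optimal schedule versus plans

Take $k$ from Theorem 2 for $P=\Delta+1$ and $D+1$ classes. By Theorem 1, we may assume that $m$ exceeds any given constant. Form $k$ *large* bundles of $h=M\lfloor m/(kM)\rfloor$ machines each. The remaining machines, fewer than $kM$, are singletons.

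Let $K=4k\Delta$. To each nonempty class we add $kK$ *dummy* copies of one of its jobs, released at time 0. There are at most $\varepsilon m$ dummies, and $n$ and OPT still refer to the original jobs.

**Lemma 3.** *Some plan has cost at most $\mathrm{OPT}+O(\varepsilon n)$.*

*Proof.* The singletons keep their part of an optimal schedule. Each other machine becomes a track of mass $1/h$. Its jobs become slots. An idle gap shorter than 1 joins the preceding slot, and longer gaps are cut into slots of an extra class with lengths in $[1,2]$. All job slots end by $T_1=T_0+1$.

Apply Theorem 2 and give one chain to each large bundle. Keep the rounds of job classes that start by $T_1$. They end by $T$, and each contains fractions of jobs that sum to $h$.

The total lag is at most $\varepsilon k$ up to time $T$. At time $T_1$, this shows that the job fractions not kept sum to at most $\varepsilon kh\le\varepsilon m$. We reject them. The time integral of a term of (3) is $\mu_j\lambda_j$ times the mean of the delays of the start and of the end. So the kept fractions are delayed by at most $2\varepsilon khT=O(\varepsilon n)$ in total.

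Give each kept round the interval that begins with it and whose length is its mean job size. Then shrink this interval to the grid. The result is a fractional plan of cost $\mathrm{OPT}+O(\varepsilon n)$, in which the left side of (1) is at most $\eta N_B(t)+2$.

It remains to assign whole jobs. Treat each class in order of release. Represent the choice of bundle $B$ for job $j$ by the vector $(1,p_j)$ in two coordinates reserved for $B$, and represent rejection by $0$. Subtract the mean under the fractional assignment. The Bárány–Grinberg theorem, for the maximum norm on $\mathbb R^{2k}$, gives an assignment that changes every prefix count and prefix size by at most $K$.

Add $K$ dummies of each nonempty class to each large bundle. This restores $N_{B,c}\ge0$. Then reject the last $N_{B,c}(T)\le2K$ jobs of each class in each large bundle. All these steps change $N_{B,c}$, $V_B$ and the number of rejections by constants independent of $m$. For large $m$, condition (1) therefore holds, and the cost grows by $O(\varepsilon n)$. ∎

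### 4.3 Plans versus parallel schedules

Lemma 2 needs waiting jobs on each individual machine. So we must balance the waiting jobs as well as the loads.

**Lemma 4.** *In polynomial time, the batches of a large bundle can be distributed, one job per machine, so that every machine satisfies the hypothesis of Lemma 2.*

*Proof.* Split the bundle into $M$ equal *teams*. Split each batch, in order of release, into $M$ equal *parts*. Let $x_i\le\eta$ be the range of the mean sizes of the parts of batch $i$, and write $x(I)=\sum_{i\in I}x_i$.

Batch $j$ *covers* index $i$ if $i<j$ and the first part of $j$ is released by $t_i$. Each batch covers an interval of indices. Call $i$ *crowded* if $n_i\ge2D/M$. Each class has at most one partly released batch, so a crowded index is covered at least $n_i-D/M\ge D/M$ times.

Choose successively $M^2$ disjoint covers of the crowded indices. Each is inclusion-minimal and has the least $x$-value among the covers by batches still available. A minimal cover covers no index more than twice. So each crowded index remains covered by at least $D/(2M)$ available batches.

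Each chosen cover $C$ satisfies, for every interval $I$ of indices,
$$x(C\cap I)\le\frac{2M}D\,x(I)+3\eta .$$
To see this, note that at most two members of $C\cap I$ cover indices outside $I$. The others can be replaced by any available cover of the crowded indices of $I$. Taking each available batch to the extent $2M/D$ gives a fractional such cover. By integrality, there is an integral one whose members in $I$ have value at most $(2M/D)x(I)$. It needs at most one member beyond $I$.

Call the batches in these covers *forced*. Since $D\ge8M^5$, the forced batches in $I$ have value at most $x(I)/(4M^2)+3M^2\eta$. Give $M$ covers to each team. A forced batch gives its first part to the team that owns it, and its other parts to the other teams arbitrarily. The parts of every other batch are dealt, by mean size, to the mean loads of the teams.

Let $d\in\mathbb R^M$ be the vector of mean loads, centred to have sum zero, and let $v$ be its change in batch $i$. In the Euclidean norm, $\|v\|\le\sqrt M x_i$. For a dealt batch,
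$$\langle d,v\rangle=\frac1M\sum_{a<b}(d_a-d_b)(v_a-v_b)\le-\|d\|\,x_i/M^{3/2}.$$
So a dealt batch lowers $\|d\|$ by at least $x_i/(2M^{3/2})$ whenever $\|d\|\ge M^{5/2}\eta$. Summing from the last time at which $\|d\|$ was below this threshold gives $\|d\|\le8M^{5/2}\eta$ throughout.

Within each team, deal the jobs to the machine loads. Observation 1 and (2) give, on every machine,
$$|E_i|\le2\eta n_i+10M^{5/2}\eta\le2\eta n_i+\varepsilon^2/2 .$$
If $i$ is not crowded, then $2\eta n_i\le4A/M=\varepsilon^2/2$. If $i$ is crowded, the covers give $Q_i\ge M$, and the fully released batches give $Q_i\ge n_i-D$. Then $2\eta n_i\le2\eta Q_i+2A\le\varepsilon^2Q_i$. ∎

**Theorem 3.** *For fixed $\Delta$ and $W$, the problem $P|r_j|\sum w_jF_j$ has a PTAS, with $m$ part of the input. In particular, total stretch and total flow time have a PTAS for every fixed $\Delta$.*

*Proof.* Compute a cheapest plan by Proposition 1. By Lemma 3, it costs at most $\mathrm{OPT}+O(\varepsilon n)$. Lemmas 4 and 2 schedule its accepted jobs by time $T+1$. Delete the dummies and append the rejected jobs. The cost is at most $(1+O(\varepsilon))\mathrm{OPT}+O(\varepsilon n)$. ∎

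**Proposition 2.** *With $m$ part of the input and $\Delta=2$, total stretch and total flow time have no fully polynomial approximation scheme unless P = NP.*

The reduction is of a standard kind and is given in Appendix B.

## 5 Proof of the structure theorem

In this section $P$ is an integer, $\varepsilon\le1/20$, and $O(\cdot)$ hides constants that depend only on $P$, $\varepsilon$ and the number of classes. Totals over slots are weighted by mass.

We cut time into periods. In each period, most chains follow the tracks with a small error. The other $q$ chains are *spare*. They absorb the remaining work and are steered to prescribed finishing times. The roles rotate, so errors never accumulate.

### 5.1 Switches and lattices

Let $q$ be a multiple of 4. The *spare share* is the system scaled down to mass $q/4$.

**Definition 3.** A *switch* consists of $q/2$ equal copies of each of two sequences of rounds, made from the spare share. The two lengths differ by at most $\varepsilon$. Their difference is the *gain* of the switch and their mean is its *length*. Its *span* is the smallest interval that contains its slots.

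An interval is *rich* if the slots starting in it supply disjoint switches of total gain at least $7P$, such that the switches whose spans contain any given time have total length at most $\Lambda$. The integer $\Lambda=O(1)$ is fixed in Lemma 6.

**Lemma 5.** *Let $q$ accounts have range at most $2P$. In each of several steps, deal $q/2$ copies of $x/2$ and $q/2$ copies of $-x/2$, for some $x\in[0,\varepsilon]$. If the values $x$ sum to at least $7P$, then the final range is at most $2\varepsilon$.*

*Proof.* Call two accounts *far* if they finally differ by more than $\varepsilon$. Going backwards, they have always differed by more than $\varepsilon$, in the same direction. So their difference drops by $x$ whenever they receive different numbers, and these values $x$ sum to at most $2P$.

Suppose that the final range exceeds $2\varepsilon$. Then the two extreme accounts are far, and every other account is far from one of them. The steps that separate the extremes contribute at most $2P$. Every other step separates $q/2$ accounts from both extremes, so these steps contribute at most $2Pq/(q/2)=4P$. This is a contradiction. ∎

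**Lemma 6.** *There are integers $\Lambda,Z=O(1)$ and a refinement of the classes into $O(1)$ types with the following property. Suppose that $[a,b')$ is not rich and $b'\le b\le b'+\Lambda+9P$. Then there is a piecewise linear change of time $t=\psi(\theta)$ such that:*

1. *$0<\psi'\le1$, and $\psi'$ has total variation $O(1)$.*
2. *On the $\theta$-scale, all slot lengths lie in $[1,Z]$.*
3. *Each slot starting in $[a,b)$ is declared regular or irregular. A regular slot has $\theta$-length $z+e$, where $z$ divides $Z$ and depends only on the type.*
4. *Let the defect of a slot be $|e|$ if it is regular, and its $\theta$-length otherwise. Then the average total defect of a track is $O(1)$.*

*Proof.* Put $N=\lceil4P/\varepsilon\rceil$, $\omega=N!$, $Z=(2P\omega)!$, $\zeta=\varepsilon/(10Z)$ and $s=\lceil14P/\zeta\rceil$. A *type* is a class together with a length interval of width $\zeta/(8NP)$. Fix a representative length in $[1,P]$ for each type. A type is *frequent* if the average track starts at least $4NPs$ of its slots in $[a,b')$.

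If there is a frequent type, fix one, with representative $x_0$. For each frequent representative $x$, Dirichlet's approximation theorem gives positive integers $l\le N$ and $l'\le2NP$ with $|lx-l'x_0|\le\varepsilon/4$. For $x_0$ itself, take $l=l'=1$.

Suppose that $|lx-l'x_0|\ge\zeta$. Then $l$ rounds of one type and $l'$ rounds of the other define a switch with gain in $[\zeta/2,\varepsilon]$. There is enough mass for $s$ such switches, and their total length is $O(1)$. For large $\Lambda$, the interval would be rich.

Hence every slot of a frequent type has length within $2\zeta$ of $zx_0/\omega$, where $z=l'\omega/l\le2P\omega$ is an integer. A *brick* is a sequence of $Z/z$ rounds of such a type. Every brick has length within $\varepsilon/5$ of $Zx_0/\omega$.

For each frequent type, cut its spare share in $[a,b')$, in order of start, into *chunks* of mass $qZ/z$. Number the complete chunks of all types by the time $t_w$ at which their last slot starts. The shorter half of the slots of chunk $w$ makes $q/2$ equal bricks, of length $y_{2w-1}$. The longer half makes $q/2$ equal bricks, of length $y_{2w}$.

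Both pairings $(1,2),(3,4),\dots$ and $(2,3),(4,5),\dots$ give disjoint switches. At most mass $q/4$ starts in any half-open unit interval. So each time lies in the spans of $O(1)$ chunks, and hence of $O(1)$ of these switches. For large $\Lambda$, both pairings must therefore have gain below $7P$, and
$$\sum_i|y_{i+1}-y_i|\le14P .$$

Set $dt/d\theta=y_{2w}/Z$ from time $t_w$ until $t_{w+1}$, and extend the first and last values outwards. If there is no chunk, take slope 1. The slope lies in $[1/(2\omega),1]$, which gives (1) and (2) of the statement.

A slot is regular if its spare share lies in complete chunks. The average track then has $O(1)$ irregular slots. A slot of length $p$ in chunk $w$ has
$$|e|=O\big(|p-zy_{2w}/Z|+v_w\big),$$
where $v_w$ is the variation of $y$ over the chunks completed in the span of $w$ and the chunk preceding them. Comparing with the median length shows that the first term averages $O(y_{2w}-y_{2w-1})$ over the chunk. Each difference $|y_{i+1}-y_i|$ occurs in $O(1)$ of the $v_w$. So the spare share has total defect $O(q)$, as required. ∎

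### 5.2 Following the tracks

A track *enters* $[a,b)$ at its first slot start that is at least $a$. It *leaves* at its first slot start that is at least $b$.

**Lemma 7.** *Let $\delta>0$, and let $k'$ be large in terms of $\delta$, $P$, $\varepsilon$ and the number of classes. Suppose that a system of mass $k'$ satisfies the conclusion of Lemma 6 on $[a,b)$, where $b-a\ge P$. Then the slots starting in $[a,b)$ supply at least $(1-\delta)k'$ gapless chains of valid rounds, such that:*

- *the total lag of their rounds is always at most $\delta k'$;*
- *each chain is attached to its own unit mass of tracks, and starts and ends within $\delta$ of the times at which each of these tracks enters and leaves.*

*Proof.* Let $\beta$ be small, with $1/\beta$ an integer. A quantity is *bounded* if it has a bound that may depend on $\beta$, but not on the system or on $k'$. The constants in $O(\cdot)$ do not depend on $\beta$. Steps 1 to 5 use the $\theta$-scale.

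**Step 1: colours.** Among the values $\tau=\beta^{2+3i}$ with $0\le i<1/\beta$, choose one for which the regular slots with $\beta^3\tau<|e|\le\tau$ have total defect $O(\beta k')$. Declare all slots with $|e|>\tau$ irregular. The total defect is now $O(k'/\tau)$. Discard the tracks with defect above $1/(\beta\tau)$, whose mass is $O(\beta k')$.

Mark $O(1/(\beta^3\tau))$ times, including both ends of the interval, so that the slots starting strictly between consecutive marks have total defect at most $\beta^3k'$. The times within $2Z$ of a mark form intervals called *joints*. The remaining intervals are *segments*. A slot belongs to the joint or segment in which it starts.

In a segment, a track is *slow* if its defect there is at most $\beta^2$, and *fast* otherwise. Its *leftovers* are its irregular slots and, for each type of which it has $\nu$ regular slots there, the first $\nu\bmod(Z/z)$ of these.

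Two tracks have the same *colour* if they agree on the following data:

- in each joint, the sequence of types, and the slot endpoints rounded to multiples of $\beta$;
- in each segment, being slow or fast, the defect rounded up to an integer, and the sum of $z$ over the slots that are not leftovers;
- in each segment, the sequence of types of the leftovers, and the partial sums of their lengths rounded to multiples of $\beta$.

The sum of $z$ is within a bounded distance of the length of the segment. So the number of colours is bounded. Scale each colour down so that its mass $\kappa$ is a multiple of a large bounded integer, itself divisible by $1/\beta$. For large $k'$, this loses mass at most $\beta k'$.

**Step 2: the draft.** For each colour we build $\kappa$ gapless chains that start at its mean entry time. We go through the joints and segments in order and append *layers* of $\kappa$ sequences of rounds. Each layer is dealt, by length, to the current ends of the chains. The lengths in a layer will have range $O(\beta)$, so the ends do too.

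In each joint or segment we use exactly the slots of the colour, except for a bounded unused mass and a bounded number of *fictitious* rounds with $e=0$. Since $\kappa$ is large, after each joint or segment all chains end within $O(\beta)$ of all tracks of the colour.

Every real round will be valid up to an error $O(\beta)$, except for some regular rounds that are *borrowed*. To *rotate* a list by $R$ means to move its last $R$ entries (all, if there are fewer) to the front and to call their rounds borrowed.

A joint gives one layer of equal sequences. The $i$-th round of the sequence mixes the $i$-th slots of all tracks of the colour. It is valid up to $O(\beta)$ by the definition of colours.

**Step 3: fast segments.** Let $x\ge1$ be the rounded defect. The slots that are not leftovers have $\sum z=\nu Z$ on each track, for a common integer $\nu$. Cut them, type by type and in order of start, into bricks. List the bricks by the start of their last slot. Measured from the beginning of the segment, the slots of the $i$-th brick end by $iZ/\kappa+O(x)$.

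Rotate the list by $R$, put $O(1)$ fictitious bricks in front to reach $\nu\kappa$ bricks, and cut the list into $\nu$ layers. Layer $i+1$ starts no earlier than $iZ-O(x)$. Hence a suitable $R=O(x\kappa)$ makes all real unborrowed rounds valid.

A last layer mixes the leftovers position by position. Its rounds are valid up to $O(\beta)$, because no leftover is followed by more work than on its track, up to $O(\beta)$.

Over all fast colours, $\sum x\kappa\le2\beta^3k'/\beta^2$. So the segment has $O(\beta k')$ borrowed rounds from these colours.

**Step 4: slow segments.** Here all slots are regular. For now, give each slot length $z$ and start all tracks at 0. They become partitions of a common interval $[0,\Theta]$ at integer points.

Cut the slots of each type, in order of start, into *windows* of mass $\beta\kappa$, the last of which may be lighter. If necessary, split tracks into copies so that no slot is divided. A window *opens* when its first slot starts. Turn each window into equal rounds, dropping any fractional remainder. Rotate the list of rounds of each type by $\beta\kappa$, and cut it into consecutive *groups* of $\beta\kappa$ rounds. Group $w$ will serve window $w$. Group 1 is borrowed, and group $w\ge2$ comes from window $w-1$.

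To *cancel* $Z/z$ successive slots of one type on a track, delete them, put a *hole* of length $Z$ in place of the first, and close up. We edit each track in two ways:

- the *light* edit cancels as many slots as possible within each window;
- the *full* edit cancels all slots except the leftovers.

Give the light edit the fraction $1-\beta$ of the mass of the track, and the full edit the fraction $\beta$. Both edits keep fewer than $Z$ slots of each window. Both move starts only later, and by $O(1)$.

Call a window *active* from its opening until all its kept slots have started. Boundedly many windows are active at any time. The *state* of an edited track at an integer time $\theta$ records:

- the item covering $[\theta,\theta+1)$, that is, its start and either its window or the fact that it is a hole;
- for each active window, the number of its kept slots on this track that start after $\theta$.

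The edited tracks form a flow of value $\kappa$ through the states, and each time has boundedly many states. Round this to an integral flow on the same arcs, changing the flow through each state by less than 1. Decompose it into $\kappa$ *paths*.

Each path partitions $[0,\Theta]$ into holes and *requests*. A request names a window and starts no earlier than that window opens. A bounded function of the state at a given time has the same total over the paths as over the edited tracks, up to a bounded error.

*Serving the requests.* The number of requests of a path for a window is determined by its state when the window opens. So it is less than $Z$, and the total over all paths exceeds the kept mass by at most a bounded amount.

The leftovers have mass $O(\kappa)$. So all but $O(1/\beta)$ windows are complete and consist of leftovers to at most one half. In such a window the kept mass is at most $\beta\kappa-\beta^2\kappa/2$. Since $\kappa$ is large, its group serves all its requests. The other windows need boundedly many fictitious rounds.

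*Filling the holes.* When a window opens, add the unrequested rounds of its group to a stock of that type. Remove bricks from the stock whenever possible, and list the bricks of all types in this order.

Let $V(\theta)$ be the total length of the slots in the windows opened by $\theta$. Let $R(\theta)$ be the total length of the requests for these windows, and $H(\theta)$ that of the holes begun by $\theta$. On a single path, $R+H-\theta$ is a bounded function of the state.

On the edited tracks, $R+H\le V+O(\beta\kappa)$. Indeed, a begun hole replaces only slots of opened windows, except for at most one hole per type in each full edit. The same inequality therefore holds for the paths. So the holes begun by any time outnumber the bricks listed by that time by at most $O(\beta\kappa)$. At the end $R+H=\kappa\Theta=V$, so the two counts differ by a bounded amount.

Rotate the list of bricks by a sufficient $O(\beta\kappa)$. Correct its length by adding fictitious bricks at the front or dropping bricks at the end. Fill the holes in order of start. Now no real unborrowed round starts before its slots.

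*Restoring the lengths.* Each path receives $O(1)$ rounds of each group. For requests we have seen this. The bricks that contain rounds of a given group are at most $\beta\kappa$ consecutive ones, apart from fewer than $Z$ rounds left in stock. Rotation splits them into at most two runs. In every subinterval of $[0,\Theta]$ of a suitable length $O(1)$, each full edit begins a hole, so the paths begin at least $\beta\kappa/2$ holes. Hence each run occupies time $O(1)$, and it meets each path $O(1)$ times.

Write $|e|$ of a round for the mean of $|e|$ over its slots. The windows have total defect at most $\beta^2\kappa$, and borrowed rounds have $|e|\le\beta^2$. So on each path
$$\sum|e|=O\Big(\frac{\beta^2\kappa}{\beta\kappa}+\beta^2\Big)=O(\beta).$$
With their true lengths, the paths thus form one layer as required in Step 2. It has $O(\beta\kappa)$ borrowed rounds.

**Step 5: replacing the borrowed rounds.** Delay the draft by $O(\beta)$, so that all real unborrowed rounds are valid. At any time, the tracks of the colours and the chains have done the same work up to $O(\beta k')$. Each segment has $O(\beta k')$ borrowed rounds, and their lag vanishes at distance $O(1)$ from the segment. So the valid rounds have total lag $O(\beta k')$.

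Create a *reserve* of $O(\beta k')$ fictitious rounds of each type. Segment by segment, exchange all borrowed rounds at once for reserve rounds of the same types. Each replacement inherits the *position*, that is, the time interval, of the round it replaces. A real replacement comes from an earlier segment, so its slots end before this position starts. It is *in transit* from its first slot until the end of its position. At any time, $O(\beta k')$ rounds are in transit.

There are $O(\beta k'/(\beta^3\tau))$ borrowed rounds in all. By the choice of $\tau$, their values $|e|$ sum to $O(\beta k')$.

**Step 6: returning to real time.** The *discrepancy* of a position $[\theta_1,\theta_2]$ is the absolute difference between $\psi(\theta_2)-\psi(\theta_1)$ and the real length of its round. For a valid round of the draft, (3) shows that it equals
$$\Big|\int\psi'\,d\operatorname{lag}\Big|\le\int\operatorname{lag}\,|d\psi'| .$$
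These terms sum to $O(\beta k')$, since $\psi'$ has variation $O(1)$. For a real replacement, the discrepancy is $O(|e|+|e'|+v)$. Here $e$ and $e'$ refer to the two exchanged rounds, and $v$ is the variation of $\psi'$ during the transit. By Step 5, these terms also sum to $O(\beta k')$.

Discard every chain that contains a fictitious round or has total discrepancy above $\sqrt\beta$. This removes $O(\sqrt\beta k')$ chains. Start each remaining chain $\sqrt\beta$ after the image under $\psi$ of its draft start, and use the real lengths. Every endpoint then lies between $0$ and $2\sqrt\beta$ after its image, so all rounds are valid. Attach to each chain a unit mass of its colour.

It remains to bound the lag at time $\psi(\theta)$. Measured against the image of its position, a valid draft round has real lag
$$\int_{-\infty}^\theta\psi'\,d\operatorname{lag}\le\operatorname{lag}(\theta)+\int\operatorname{lag}\,|d\psi'| .$$
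A replacement contributes $O(1)$ in transit, and at most its discrepancy afterwards. The total is $O(\beta k')$. Moving the endpoints adds $O(\sqrt\beta)$ per chain. A small enough $\beta$ completes the proof. ∎

### 5.3 Joining the periods

*Proof of Theorem 2.* Let $k$ be large, and put
$$q=4\Big\lfloor\frac{\varepsilon k}{\Lambda+P}\Big\rfloor,\qquad\delta=\frac{\varepsilon^2}{2(\Lambda+P)}\le\frac{\varepsilon q}{4k}.$$

**Periods.** Start with $a=0$. Let $b'>a$ be the least integer such that $[a,b')$ is rich or $b'\ge T$. The period is $[a,b)$, where $b=b'+\Lambda+8P$. If $b'\ge T$, it is the last period. Otherwise, fix switches that witness its richness and continue from $b$.

Since $[a,b'-1)$ is not rich, Lemma 6 applies. Apply Lemma 7 to the mass $k'=k-q/4$ outside the spare share. Keep $k-q$ of its chains, the *followers* of the period. Finally, cut all mass that is in no follower or switch, class by class and in order of start, into *filler* rounds.

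**Followers.** The masses attached to the followers of two consecutive periods overlap in at least $2(k-q)-k'$. The overlaps form a fractional matching. So some integral matching of overlapping followers leaves at most $3q/4$ unmatched on each side. Delete further pairs until exactly $q$ are unmatched, including the $q/4$ whose chains have been following for the longest time.

Matched followers are concatenated without a gap. The $q$ unmatched chains become spare. Each chain that was spare takes over an unmatched new follower, and its *target* is the start of that follower plus $5\varepsilon$. In the first period, the followers are delayed by $5\varepsilon$ and the spare chains start at 0. In the last period, the targets are $b$.

We show below that the targets of all other periods are met within $3\varepsilon$. Each concatenation changes the delay of a chain by at most $2\delta$, and a chain undergoes at most $4k/q$ concatenations in a row. So every follower is delayed by between $0$ and $10\varepsilon$, and its rounds remain valid.

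**Spare chains.** A switch or filler is *ready* at time $t$ if its slots end by $t-4P$. Period by period, we first build a nominal schedule in time order. A free spare chain takes the first available of the following:

1. its next ready switch, in order of readiness, counted with the mean length;
2. an unused ready filler;
3. one unit of idle time.

The switches that become ready during an interval of length $x$ have total length at most $\Lambda+x/4$, because the spare share has mass $q/4$. So every spare chain finishes every switch within $\Lambda+P$ of its readiness. This is by time $b-2P$, before its target.

Each chain stops just before or just after the item that crosses its target. We choose so that the running sum of the signed misses stays in $[-P,P]$. Each miss also lies in $[-P,P]$.

Now regard the misses as accounts, and deal the true sequences of the switches to them in order. By Observation 1, every real time stays within $4P$ of its nominal value. So all these rounds are valid. By Lemma 5, the final misses have range at most $2\varepsilon$. Their mean is at most $P/q\le\varepsilon$ in absolute value, so the targets are met within $3\varepsilon$.

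**Idle time.** The initial delays contribute at most $6\varepsilon k$. If there are idle units, let $t$ be the latest nominal start of one, and put $t'=t-5P$. At most $2q$ chains are spare at any moment, so idle units contribute at most $20Pq$ after $t'$. By Observation 2, the idle time before $t'$ is the total lag at $t'$. It has four parts.

- Followers of at most two periods contribute at most $2(\delta+10\varepsilon)k$.
- Switches whose span contains $t'$ contribute at most $\Lambda q$.
- Earlier switches, and the fillers that are ready at $t$, are finished by $t'+\Lambda+15P$. For these fillers, this holds because all had been taken when the idle unit was chosen. Together they contribute at most $2q(\Lambda+15P)$.
- Any other filler with positive lag is incomplete, or has slots starting on both sides of $t'$. Each class has at most two such fillers, which contribute at most $2P$.

For large $k$, the sum is at most an absolute constant times $\varepsilon k$. Rescaling $\varepsilon$ proves the theorem. ∎

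## 6 Concluding remarks

For every fixed size ratio $\Delta$, non-preemptive total stretch can be approximated offline to any accuracy, on any number of identical machines. Proposition 2 shows that a fully polynomial scheme is impossible unless P = NP. Our constants are far too large for practical use. We leave open whether the running time can be reduced to $f(\Delta,\varepsilon)\,n^{O(1)}$, and whether the bound on the weight ratio in Theorem 3 can be removed.

## A Proof of Lemma 1

A schedule is a choice of start times with at most $m$ jobs running at once. Call it *tight* if no single job can start earlier. Cut time into *frames* of length $2\Delta$. A frame is *calm* if, for every $l\ge1$, at most $lm/3$ jobs are released in the $l$ frames that end with it.

In a tight schedule, every job released before a calm frame is finished by its end. To see this, call a frame $[t,t+2\Delta)$ *bad* if it violates this property. The unfinished job could not be moved to $t$. So $m$ other jobs run at some moment of $[t,t+\Delta)$, and they finish in this frame. Take a run of $l$ bad frames that cannot be extended to the left. It completes at least $lm$ jobs, all released in the run or in the frame just before it. Since $lm>(l+1)m/3$, its last frame is not calm.

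Cut the instance between every two consecutive calm frames, and schedule each piece tightly on its own. Calm frames remain calm for subsets of the jobs. So different pieces can run together only in the frame just after a cut. There, only jobs released in the two frames next to the cut are unfinished, and they number at most $2m/3$. The union is therefore feasible. The optima of the pieces sum to at most OPT.

A piece with at most $m$ jobs has cost 0, and this includes every piece of one frame. Consider a longer piece with $n'$ jobs. At least a third of its frames are not calm. Each of these ends a run of frames with more than $m/3$ releases per frame on average. Since the first frame of the piece is calm, this run can be taken inside the piece. Choosing disjoint such runs from right to left shows that the piece has at most $9n'/m$ frames.

After a translation, each nontrivial piece thus satisfies the lemma. There are at most $n$ nonempty pieces, and they can be found in polynomial time. Our schedules lie on a grid with polynomially many points, so they can be made tight in polynomial time without raising their cost. ∎

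## B Proof of Proposition 2

We reduce from the strongly NP-complete problem 3-Partition [16]. We are given $3m$ integers in $(B/4,B/2)$ with sum $mB$. Release jobs of these sizes at time 0. For $0\le i<12mB$, release $m$ jobs of size $B/2$ at time $t_i=B+iB/2$.

If a partition exists, some schedule has total waiting time at most $3mB$.

Otherwise, some machine is idle for at least one unit before time $B$. So at each time $t_{i+1}$, at least one unit of the work released by $t_i$ remains. A job with $x$ units remaining has waited at least $x$ during $[t_i,t_{i+1}]$. The total waiting time is therefore at least $12mB$.

For both objectives, the weights can be scaled into $[1,2]$. The optima in the two cases then differ by at least $6mB$ and are polynomial in $mB$. A fully polynomial scheme would distinguish them. ∎
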